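# GEOMETRY OF SAMPLE SETS AND THE PRICE OF CONTINUITY IN SPARSE UNDERDETERMINED INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Data at $p_1$ poised points of $\mathbb R^n$ can be interpolated with $p_1$ monomials, but such sub-basis models jump as the points move. Minimum norm models vary continuously, but are dense. We ask how many monomials a *robust* rule needs, that is, a rule that is continuous and whose coefficients obey the minimum norm stability bound up to a constant factor.

The answer is about $n$ monomials for each point that may move. For quadratic models on the coordinate simplex and $k\le n$ free points, the number needed is at least $n+1+kn-\binom k2$ and exceeds this by at most $k$. In particular, every robust quadratic rule on $2n+1$ points sometimes uses every monomial. For fixed degree $d\ge3$ and all points free, the number is asymptotic to $\min\{(n+1)p_1,\binom{n+d}{d}\}$ as $n,p_1\to\infty$. The upper bounds come from blending sub-bases and from minimizing a randomly weighted norm. The lower bounds are topological.

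**KEYWORDS:** Multivariate polynomial interpolation, sub-basis, minimum norm model, poisedness, sparsity, derivative free optimization.

**AMS SUBJECT CLASSIFICATION (2020):** 65D05, 41A63, 55M25, 90C56.

## 1. Introduction

Derivative free methods often build polynomial models from fewer points than there are coefficients. Conn, Scheinberg and Vicente [7, Section 5] studied two ways of removing the resulting freedom. The first selects a well-conditioned *sub-basis*, with as many monomials as points. The second takes the coefficient vector of minimum Euclidean norm. They proved that the two associated notions of Λ–poisedness are equivalent up to constants. They also showed, in their Example 5.2, that the best sub-basis model can jump under an arbitrarily small change of the sample set, and this was one of their reasons for preferring the minimum norm model.

The example concerns one particular way of choosing monomials. A rule allowed a few extra monomials might pass continuously from one sub-basis to the next. In this paper we determine how many are needed.

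Let $q_1=\binom{n+d}d$, and let $M(Y)$ be the $p_1\times q_1$ matrix of the monomials of degree $\le d$ evaluated on an ordered sample set $Y$, where $p_1\le q_1$. The set is *poised* if $M(Y)$ has full row rank. A *family with $k$ free points* consists of all poised sets whose first $p_1-k$ points are prescribed. We write $M^\dagger$ for the pseudoinverse.

**Definition 1.1.** *An interpolation rule on a collection $\mathcal Y$ of poised sets is a map $\alpha:\mathcal Y\times\mathbb R^{p_1}\to\mathbb R^{q_1}$ with $M(Y)\alpha(Y,f)=f$. It is robust if it is continuous and, for some finite $K$ and all $Y$ and $f$,*

$$\|\alpha(Y,f)\|\le K\,\|M(Y)^\dagger\|\,\|f\|. \tag{1}$$

*We denote by $s(\mathcal Y)$ the least $s$ for which some robust rule never returns more than $s$ nonzero coefficients.*

For sets in the unit ball, $\|M(Y)^\dagger\|$ is equivalent to the poisedness constant in the minimum norm sense [7, Theorem 5.2]. Thus (1) asks only that a bounded factor be lost in this constant. The minimum norm rule is robust. The sub-basis of largest determinant satisfies (1) by Cramer's rule, but is discontinuous.

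We consider two families. In $\mathcal F(p_1)$ all $p_1$ points are free. In $\mathcal C(k)$ the degree is $2$, the points $0,e_1,\dots,e_n$ are prescribed, and $k$ further points are free. The second family reflects the common practice of adding points to a set that is poised for linear interpolation.

**Theorem 1.1.** *(i) Let $d=2$. For $1\le k\le n$,*

$$n+1+kn-\binom k2\ \le\ s(\mathcal C(k))\ \le\ n+1+k(n+1)-\binom k2 .$$

*For $n\le k\le\binom{n+1}2$ we have $s(\mathcal C(k))=q_1$. Hence $s(\mathcal F(p_1))=q_1$ for $2n+1\le p_1\le q_1$.*

*(ii) For each $d\ge3$ there is a constant $C_d$ such that, for all $n$ and $1\le p_1\le q_1$,*

$$1-C_d\big(p_1^{-1/3}+n^{-1/5}\big)\ \le\ \frac{s(\mathcal F(p_1))}{\min\{(n+1)p_1,\ q_1\}}\ \le\ 1 .$$

The bounds in (i) differ by a factor smaller than $1+2/(n+1)$. With $2n+1$ points, the number usually employed in Powell's method [13], every robust quadratic rule is completely dense at some input. Cubic rules on about $n^2/6$ points need almost all of the roughly $n^3/6$ monomials.

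The lower bounds assume neither linearity in $f$ nor independence of the order of the points. The upper bound in (ii) is attained by a linear rule, although with a very large $K$. Both upper bounds are attained with $K=2\sqrt{q_1}$ by a nonlinear rule that minimizes one fixed norm.

We are not aware of earlier work on $s(\mathcal Y)$. The closest results are the following.

- Sub-bases and slightly larger sets of columns can be selected with good conditioning [1, 9, 11], and $\ell_1$ minimization yields sparse quadratic models [2]. These results treat one matrix at a time and do not provide continuity in $Y$.
- The theory of $k$-regular maps seeks a single function space that interpolates on all sets of distinct points. It has topological lower bounds [6], and constructions of dimension $(n+1)(p_1-1)$ by projection away from secant varieties [5]. Our upper bounds rest on a similar count of parameters. Those spaces, however, are not spanned by monomials, and those lower bounds use sets that need not be poised in degree $d$. In our problem the monomials must be allowed to change with $Y$ (Example 2.1).
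- Topological lower bounds for continuous nonlinear approximation go back at least to [8]. A conflict between sparsity and a different kind of stability, under deletion of a sample, is shown in [16].

Section 2 constructs the two rules. Section 3 develops the obstruction and applies it to quadratics, including a version for well-poised sets that does not assume (1). Section 4 treats higher degrees. Section 5 answers the corresponding question for regression.

**1.1. Basic facts and notation.** The space $\mathcal P$ of polynomials of degree $\le d$ carries the natural basis of monomials $x^\beta/\beta!$. Rescaling this basis does not change $s(\mathcal Y)$. We identify polynomials, and also linear functionals on $\mathcal P$, with vectors in $\mathbb R^{q_1}$. The rows of $M(Y)$ are then the evaluation functionals $\delta_y$, $y\in Y$. Quadratics are written $m(x)=c+g^\top x+\frac12x^\top Hx$. Unmarked norms are Euclidean or spectral, and $B(1)$ is the closed unit ball.

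We use Warren's theorem [15] in the form given in [10].

**Lemma 1.1.** *If $h\ge t$, then $h$ real polynomials of degree at most $\bar d$ in $t$ variables take at most $(8e\bar dh/t)^t$ sign vectors in $\{-,0,+\}^h$.*

## 2. Sparse robust rules

**2.1. Blending sub-bases.** Write $M=M(Y)$. For a set $B$ of $p_1$ columns with $M_B$ nonsingular, let $\alpha^B$ be the sub-basis model, namely $M_B^{-1}f$ padded with zeros. The minimum norm model is the average of all the $\alpha^B$ with weights proportional to $\det(M_B)^2$ (see [3] for the transposed identity). We tilt these weights and discard the small ones. Given $w_1,\dots,w_{q_1}>0$, put

$$\psi_B=\det(M_B)^2\prod_{i\in B}w_i,\qquad \psi^*=\max_B\psi_B,\qquad \omega_B=\max\{0,\psi_B-\psi^*/2\},$$

$$\alpha(Y,f)=\frac{\sum_B\omega_B\,\alpha^B}{\sum_B\omega_B}. \tag{2}$$

This rule is linear in $f$, so it has Lagrange polynomials.

**Theorem 2.1.** *For every family with $k\ge1$ free points there are weights, independent of $Y$, for which (2) is robust and the Lagrange polynomials of each $Y$ together involve at most $p_1+nk$ monomials.*

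**Proof:** Let $t=nk$ and $\Theta=4p_1^2$. Take $w_i=\Theta^{h_i}$, with the $h_i$ independent and uniform in $\{1,\dots,N\}$. Call $B$ *active* if $\omega_B>0$.

The denominator in (2) is positive, and $\omega_B$ vanishes near any poised $Y$ at which $M_B$ is singular. So the rule is continuous. If $B$ is active, Cramer's rule bounds the squared entries of $M_B^{-1}M$ by $2\Theta^N$. Since $M_B^{-1}f=M_B^{-1}MM^\dagger f$, condition (1) follows.

Fix $Y$ and a set $B^*$ with $\psi_{B^*}=\psi^*$. Put $\tilde M=M\operatorname{diag}(\sqrt{w_i})$ and $T=\tilde M_{B^*}^{-1}\tilde M$, with the rows of $T$ indexed by $B^*$. Then $\det(T_B)^2=\psi_B/\psi^*\le1$ for all $B$. As $T_{B^*}$ is the identity, every nonzero minor of $T$ equals a maximal minor up to sign. Hence all minors are at most $1$ in absolute value.

Let $B$ be active and $i\in B\setminus B^*$. Expanding $\det T_B$ along column $i$ gives $j\in B^*$ with $1/(2p_1^2)\le T_{ji}^2\le1$. With $B'=(B^*\setminus\{j\})\cup\{i\}$, this implies

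$$\Theta^{-1}<\Theta^{h_i-h_j}\,\frac{\det(M_{B'})^2}{\det(M_{B^*})^2}\le1. \tag{3}$$

Consider the polynomials $\Theta^h\det(M_{B_1})^2-\det(M_{B_2})^2$, for all $B_1,B_2$ and all integers $|h|\le N$, in the $t$ coordinates of the free points. By Lemma 1.1 they have $\mathcal O(N^t)$ sign vectors as $N\to\infty$. Once the sign vector and $B^*,i,j$ are given, (3) allows at most one value of $h_i-h_j$.

Suppose that, for some $Y$, the active sets cover more than $p_1+t$ columns. Then (3) holds for $t+1$ distinct indices $i\notin B^*$, each with some $j\in B^*$. Fix the sign vector, $B^*$ and these pairs, and condition on $(h_j)_{j\in B^*}$. The event then has probability at most $N^{-t-1}$. The number of choices of $B^*$ and of the pairs does not depend on $N$. The total probability is therefore $\mathcal O(1/N)$, which is less than $1$ for large $N$. ■

Taking $k=p_1$ gives the upper bound in Theorem 1.1(ii).

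**2.2. A sparse minimum norm model.** We now give up linearity in exchange for a small $K$. For an integer $N\ge1$ and weights $c_i\in\{1,1+\frac1N,\dots,2-\frac1N\}$, define

$$\mathcal N(\alpha)=\sum_ic_i|\alpha_i|+\frac{\|\alpha\|}{2N},\qquad \alpha(Y,f)=\operatorname{argmin}\{\mathcal N(\alpha):M(Y)\alpha=f\}. \tag{4}$$

Adding a Euclidean term to an $\ell_1$ penalty is the idea of the elastic net [17], and random $\ell_1$ weights appear in [12]. With $\kappa=2\sqrt{q_1}$ we have

$$\|\alpha\|\le\|\alpha\|_1\le\mathcal N(\alpha)\le2\|\alpha\|_1\le\kappa\|\alpha\|.$$

**Lemma 2.1.** *The minimizer in (4) is unique, and the rule is robust with $K=\kappa$. Let $\alpha,\alpha'$ be the models for $(M,f)$ and $(M',f')$, where $\|M^\dagger\|,\|M'^\dagger\|\le\Lambda$ and $\|f\|,\|f'\|\le1$. Then*

$$\|\alpha-\alpha'\|\le5\kappa^2\sqrt{N\Lambda\xi}+\kappa\xi,\qquad \xi=\Lambda\big(\|f-f'\|+\kappa\Lambda\|M-M'\|\big). \tag{5}$$

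**Proof:** Any minimizer satisfies $\|\alpha\|_1\le\mathcal N(M^\dagger f)\le\kappa\|M^\dagger f\|$, which gives (1). It suffices to prove (5) for arbitrary minimizers, since uniqueness and continuity then follow by homogeneity in $f$.

Each of $\alpha,\alpha'$ lies within distance $\xi$ of the feasible set of the other. Hence $|\mathcal N(\alpha)-\mathcal N(\alpha')|\le\kappa\xi$, which settles the case where one of them is zero. Otherwise, let $\hat\alpha,\hat\alpha'$ be the corresponding unit vectors. By optimality there are subgradients $a\in\partial\mathcal N(\alpha)$ and $a'\in\partial\mathcal N(\alpha')$ in the row spaces of $M$ and $M'$. Their norms are at most $\kappa$. The subdifferential of the weighted $\ell_1$ term is monotone, so

$$2\kappa\xi\ \ge\ (a-a')^\top(\alpha-\alpha')\ \ge\ \frac{(\hat\alpha-\hat\alpha')^\top(\alpha-\alpha')}{2N}\ =\ \frac{\|\alpha\|+\|\alpha'\|}{4N}\,\|\hat\alpha-\hat\alpha'\|^2 .$$

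Thus $\beta=\|\alpha\|\hat\alpha'$ satisfies $\|\alpha-\beta\|^2\le8N\kappa\xi\|\alpha\|\le8N\kappa^2\Lambda\xi$. Since $\beta$ and $\alpha'$ lie on the same ray,

$$\|\beta-\alpha'\|\le|\mathcal N(\beta)-\mathcal N(\alpha')|\le\kappa\|\alpha-\beta\|+\kappa\xi.$$

Adding the two estimates and using $\kappa\ge2$ gives (5). ■

In particular, $|m(x)|\le2\sqrt{q_1}\|M^\dagger\|\|f\|$ on $B(1)$. This is twice the bound that [7, Theorem 5.2] gives for the Euclidean minimum norm model.

**Theorem 2.2.** *Suppose that the row spaces of all $M(Y)$, $Y\in\mathcal Y$, lie in the closure of the image of a polynomial map $P:\mathbb R^D\to\mathbb R^{q_1}$ of degree at most $\bar d$, where $1\le D\le q_1$. Let $\rho=q_1/D$, $0<\gamma\le1$ and $N\ge(64e^3\bar d\rho^3)^{1/\gamma}$. Choose the $c_i$ independently and uniformly. Then, with probability at least $1-2^{-D}$, the models (4) have fewer than $(1+\gamma)D$ nonzero coefficients, simultaneously for all $Y\in\mathcal Y$ and all $f$. In particular, taking $\gamma=1/D$, we have $s(\mathcal Y)\le D$.*

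**Proof:** Let $\alpha\neq0$ be a model, and let $a\in\partial\mathcal N(\alpha)$ lie in the row space of $M(Y)$. If $\alpha_i\ne0$, then

$$|a_i|=c_i+\frac{|\alpha_i|}{2N\|\alpha\|}\in(c_i,\ c_i+1/N).$$

These conditions are open. So there is $\theta\in\mathbb R^D$ with $|P_i(\theta)|\in(c_i,c_i+1/N)$ for every $i$ in the support of $\alpha$.

By Lemma 1.1, the $2q_1(N+1)$ polynomials $P_i\pm(1+j/N)$, $0\le j\le N$, have at most $(32e\bar d\rho N)^D$ sign vectors. For each $i$, a sign vector is compatible with the above inclusion for at most one value of $c_i$. Let $\sigma=\lceil(1+\gamma)D\rceil$. For a fixed sign vector, the probability that at least $\sigma$ weights take these values is at most

$$\binom{q_1}{\sigma}N^{-\sigma}\le(e\rho/N)^\sigma\le(e\rho)^{2D}N^{-(1+\gamma)D}.$$

Summing over the sign vectors gives at most $(32e^3\bar d\rho^3N^{-\gamma})^D\le2^{-D}$. ■

For $\mathcal F(p_1)$ one may take $P(Y,z)=M(Y)^\top z$, with $D=(n+1)p_1$ and $\bar d=d+1$. When $D>q_1$ the bound $s(\mathcal Y)\le D$ is trivial. The choice $\gamma=1$ at most doubles the number of monomials and makes $N$, and hence the constants in (5), polynomial in $q_1$.

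**Corollary 2.1.** *Let $d=2$ and $1\le k\le n$, and put $D_k=k(n+1)-\binom k2$. Then $s(\mathcal F(k))\le D_k$ and $s(\mathcal C(k))\le n+1+D_k$.*

**Proof:** Identify $\delta_y$ linearly with $\hat y\hat y^\top$, where $\hat y=(1,y)$. A combination of $k$ evaluations has the form $W\Delta W^\top$, with $W$ of size $(n+1)\times k$ and $\Delta$ diagonal. After an arbitrarily small change of $W$ and $\Delta$, its first $k$ leading principal minors are nonzero. Gaussian elimination then writes it in the same form with $W$ unit lower trapezoidal. This is a cubic parametrization with $D_k$ parameters. The prescribed points of $\mathcal C(k)$ contribute $n+1$ further linear parameters. Now apply Theorem 2.2. ■

**Example 2.1.** No fixed proper subset of the monomials can serve all of $\mathcal C(1)$. The origin requires the constant, the free point $-e_i$ requires $x_i$ and $x_i^2$, and the free point $e_i+e_j$ requires $x_ix_j$. Nevertheless, there is a robust rule on $\mathcal C(1)$ that never uses more than $2n+2$ monomials at once.

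## 3. Lower bounds for quadratic models

The obstruction is already visible for a linear model on $\{0,u\}$ with data $(0,1)$, where $u$ is a unit vector. The model gradient satisfies $g(u)^\top u=1$. If it is continuous in $u$, it must point in every direction, including those with no zero coordinate. We apply this observation to many spheres at once.

**3.1. Moving points around spheres.** The degree $d$ is arbitrary in this subsection. Let $U_1,\dots,U_r$ be nonzero finite dimensional inner product spaces, and let $Z$ be the product of their unit spheres. Given linear maps $\pi_j$ from a coordinate space to $U_j$, put $\Pi(\beta)=(\pi_j\beta/\|\pi_j\beta\|)_{j=1}^r$ wherever this is defined.

**Lemma 3.1.** *Let $\beta(u)$ be continuous on $Z$, with $\langle u_j,\pi_j\beta(u)\rangle>0$ for all $u$ and $j$. Then $\Pi\circ\beta$ maps $Z$ onto $Z$, and some $\beta(u)$ has at least $\dim Z$ nonzero coordinates.*

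**Proof:** The segment from $u_j$ to $\pi_j\beta(u)$ avoids the origin, so $\Pi\circ\beta$ is homotopic to the identity. It has degree one on each component of the closed manifold $Z$, and is therefore onto. The vectors with at most $s$ nonzero coordinates form finitely many subspaces of dimension $s$. If $s<\dim Z$, their image under the smooth map $\Pi$ has measure zero in $Z$. ■

We obtain such maps by perturbing a set that is not poised. Let $X=(x^i)$ be a list of $p_1$ points, with repetitions allowed, whose indices are partitioned into $I_0,I_1,\dots,I_r$. For $1\le j\le r$, let $\mu_j\in\mathbb R^{p_1}$ be supported in $I_0\cup I_j$ and not identically zero on $I_j$. Let $U_j$ be a nonzero linear space of displacements $u_j=(u_j^i)_{i\in I_j}$, $u_j^i\in\mathbb R^n$, with any inner product. Define the functionals $\Gamma_j(u_j)$ and the maps $\pi_j$ by

$$\Gamma_j(u_j)(m)=\sum_{i\in I_j}\mu_j^i\,\nabla m(x^i)^\top u_j^i=\langle u_j,\pi_jm\rangle. \tag{6}$$

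For $u\in Z$, let $Y(u,\epsilon)$ be obtained from $X$ by moving $x^i$ to $x^i+\epsilon u_j^i$ for all $i\in I_j$, $j\ge1$.

**Lemma 3.2.** *Assume that*

*(a) $\mu_1,\dots,\mu_r$ span the null space of $M(X)^\top$;*

*(b) $\sum_j\Gamma_j(u_j)$ lies in the row space of $M(X)$ only if all $u_j\in U_j$ are zero.*

*Then $Y(u,\epsilon)$ is poised for all $u\in Z$ and all small $\epsilon>0$. Let $\alpha$ be a robust rule on a family containing these sets, and let $\mathcal V$ be a bounded set of vectors $v$ with $\mu_j^\top v=1$ for all $j$. For all small $\epsilon>0$ and all $v\in\mathcal V$, the map*

$$u\mapsto\Pi\big(\alpha(Y(u,\epsilon),\epsilon v)\big)$$

*is defined and maps $Z$ onto $Z$. Moreover, some model has at least $|I_0|+\dim Z$ nonzero coefficients.*

**Proof:** The $\mu_j$ are independent because of their supports. Complete them to a basis $\mu_1,\dots,\mu_{p_1}$. Let $T_\epsilon$ have rows $\mu_j^\top/\epsilon$ for $j\le r$ and $\mu_j^\top$ for $j>r$. With $M=M(Y(u,\epsilon))$, Taylor expansion gives

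$$T_\epsilon M=M_0(u)+\mathcal O(\epsilon)$$

uniformly on $Z$. The rows of $M_0(u)$ are the $\Gamma_j(u_j)$, followed by a basis of the row space of $M(X)$. They are independent by (b). By compactness, for small $\epsilon$ the matrix $M$ has full row rank and

$$\|M^\dagger\|=\|(T_\epsilon M)^\dagger T_\epsilon\|=\mathcal O(1/\epsilon).$$

By (1), the models $\alpha=\alpha(Y(u,\epsilon),\epsilon v)$ are uniformly bounded. Therefore

$$1=\mu_j^\top v=\epsilon^{-1}\mu_j^\top M\alpha=\langle u_j,\pi_j\alpha\rangle+\mathcal O(\epsilon),$$

and Lemma 3.1 applies.

For the last claim, note that each condition $\mu_j^\top v=1$ can be met by adjusting $v$ on $I_j$ alone. So we may choose $\mathcal V$ whose projection on $\mathbb R^{I_0}$ is an open ball $O$. Fix a small $\epsilon$. The smooth map $m\mapsto\big((m(x^i))_{i\in I_0},\Pi(m)\big)$ takes every value of $\epsilon O\times Z$ at some model. The measure argument of Lemma 3.1 completes the proof. ■

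**3.2. The coordinate simplex with free points.**

**Proof of Theorem 1.1(i):** The upper bound is Corollary 2.1. For the lower bound, put $e_0=0$ and

$$\partial_{jl}m=\nabla m(e_j)^\top(e_l-e_j),\qquad 0\le j<l\le n.$$

If $m$ takes the same value at $e_0,\dots,e_n$, then

$$H_{ll}=-2g_l,\qquad \partial_{0l}m=g_l,\qquad \partial_{jl}m=g_j+g_l+H_{jl}\quad(j\ge1). \tag{7}$$

It follows that the $q_1$ functionals $\delta_{e_j}$ and $\partial_{jl}$ vanish together only at $m=0$. So they are independent.

A *star* is a nonempty set of pairs $(j,l)$, $l>j$, with a common first entry $j$, its center. If $k\le n$, take the $k$ stars $\{(j,l):l>j\}$, $0\le j<k$. If $k>n$, split the $n$ stars of this form until there are $k$. The total number $E$ of pairs is $kn-\binom k2$ in the first case and $\binom{n+1}2$ in the second.

Let $I_0$ index the prescribed points. For each star, with center $j$, place one free point at $e_j$. The associated vector $\mu$ is $1$ at this free point and $-1$ at the prescribed copy of $e_j$. The associated space $U$ has the vectors $e_l-e_j$ of the star as a basis, which we declare orthonormal. The components of $\pi m$ are then the $\partial_{jl}m$ of the star. Conditions (a) and (b) follow from the independence just noted.

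Apply Lemma 3.2 with $v=1$ at the prescribed points and $v=2$ at the free points. By surjectivity, some model has $\partial_{0l}m>0$ for all $l$, and $\partial_{jl}m<0$ for the other $E-n$ pairs. This model has $c=\epsilon$. By (7), it has $g_l>0$ and $H_{ll}<0$ for all $l$, and $H_{jl}<0$ for those $E-n$ pairs. It therefore has at least $n+1+E$ nonzero coefficients, and this number equals $q_1$ when $k\ge n$.

Finally, a robust rule on $\mathcal F(n+1+k)$ restricts to one on $\mathcal C(k)$. ■

**3.3. Well-poised sets.** The preceding proof uses nearly coincident points and condition (1). For quadratics, a bound of the same order holds without either.

**Theorem 3.1.** *Let $d=2$ and $1\le r\le n-1$. Consider the sets of $2r$ points in $B(1)$ with full row rank and $\|M(Y)^\dagger\|\le14\sqrt n$. Every continuous interpolation rule on these sets returns some model with at least $rn-r(r+3)/2$ nonzero coefficients.*

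**Proof:** For $1\le j\le r$, let $u_j$ be a unit vector in $U_j=\operatorname{span}\{e_{j+1},\dots,e_n\}$, and take the points $y_j^\pm=\frac12e_j\pm\frac14u_j$.

We first check the conditioning. Given $z=(z_j^\pm)$, put $\sigma_j=z_j^++z_j^-$, $\tau_j=z_j^+-z_j^-$ and

$$A=\sum_{j,\pm}z_j^\pm y_j^\pm(y_j^\pm)^\top=\sum_j\Big[\frac{\sigma_j}4e_je_j^\top+\frac{\sigma_j}{16}u_ju_j^\top+\frac{\tau_j}8\big(e_ju_j^\top+u_je_j^\top\big)\Big].$$

The matrices $e_ju_j^\top+u_je_j^\top$ have zero diagonals, disjoint supports and Frobenius norm $\sqrt2$. The diagonal of $A$ gives $\frac3{16}\|\sigma\|_1\le\sqrt n\|A\|_F$. The off-diagonal part then gives

$$\tfrac{\sqrt2}8\|\tau\|\le\|A\|_F+\tfrac1{16}\|\sigma\|_1\le\tfrac43\sqrt n\,\|A\|_F .$$

Hence $\|z\|^2=\frac12(\|\sigma\|^2+\|\tau\|^2)\le\frac{128}3n\|A\|_F^2$. Since $\|A\|_F\le2\|M^\top z\|$, we obtain $\|z\|\le14\sqrt n\|M^\top z\|$.

Now prescribe the value $1$ at each $y_j^+$ and $0$ at each $y_j^-$. Every quadratic interpolant satisfies $u_j^\top\nabla m(e_j/2)=2$. Apply Lemma 3.1, with $\pi_jm$ the orthogonal projection of $\nabla m(e_j/2)$ on $U_j$. Here $\dim Z=\sum_{j=1}^r(n-j-1)=rn-r(r+3)/2$. ■

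**Remark 3.1.** For $d=2$ and even $p_1\le n$, Theorem 3.1 and Corollary 2.1 determine $s(\mathcal F(p_1))$ within a factor $2+\mathcal O(1/n)$. We do not know the sharp constant in this case. The loss arises because two points are spent on each sphere, whose dimension is less than $n$. The next section removes it for $d\ge3$.

## 4. Lower bounds in higher degree

We look for a set with a single linear dependency, in which almost every displacement produces a new functional. Perturbing a dependency in this way is familiar from border rank constructions such as [14].

**Definition 4.1.** *A cluster consists of a set $X$ of $b$ points, a nonzero vector $\mu$ spanning the null space of $M(X)^\top$, and a nonzero space $U$ of displacements of $X$, such that the functional $\Gamma(u)$ of (6) lies outside the row space of $M(X)$ for every nonzero $u\in U$. Its span is $L=\operatorname{span}\{\delta_x:x\in X\}+\Gamma(U)$.*

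Note that $\dim L=b-1+\dim U$.

**Lemma 4.1.** *Let $d\ge3$, $\nu\ge1$ and $n\ge2\nu+2$. There is a cluster with $b=(d-2)(\nu+2)^2$ points and*

$$(n-2\nu-1)(b-2\nu-2)\le\dim U\le nb.$$

**Proof:** Let $C\subset\mathbb R^\nu$ consist of the vertices and the centroid of a simplex, and let $C'$ be a set of $d-2$ real numbers. Take

$$X=C\times C\times C'\times\{0\}\subset\mathbb R^{2\nu+1}\times\mathbb R^{n'},\qquad n'=n-2\nu-1.$$

The polynomials of degree at most $0$, $1$ and $2$ restrict to spaces of dimension $1$, $\nu+1$ and $\nu+2$ on $C$. Take tensor products of bases adapted to the degree on the three factors. This shows that the polynomials of degree $\le j$ restrict on $X$ to a space whose dimension is the sum of the coefficients of $1,z,\dots,z^j$ in

$$(1+\nu z+z^2)^2(1+z+\dots+z^{d-3}).$$

This polynomial is monic of degree $d+1$, and its coefficient of $z^d$ is at most $2\nu+1$. So $M(X)$ has rank $b-1$, and the polynomials of degree $\le d-1$ restrict to a space of dimension $\varrho\ge b-2\nu-2$.

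Let $\mu$ be the tensor product of two copies of the affine dependency of $C$ with the weights of the divided difference on $C'$. A monomial that is not annihilated by $\mu$ must have degrees at least $2$, $2$ and $d-3$ in the three groups of variables. Hence $\mu$ spans the null space of $M(X)^\top$. It has no zero entry.

Consider displacements in the last $n'$ coordinates. On $\mathbb R^{2\nu+1}\times\{0\}$, the derivatives of $m\in\mathcal P$ in these directions are $n'$ arbitrary polynomials of degree $\le d-1$. Since $\mu$ has no zero entry, $\Gamma$ has rank $n'\varrho$ on these displacements. Let $U$ be a complement of its kernel there.

Each $\Gamma(u)$, $u\in U$, annihilates all polynomials that depend only on the first $2\nu+1$ variables. No nonzero functional in the row space of $M(X)$ does so. Thus we have a cluster. ■

We next place many clusters in independent positions. Homogenization identifies $\mathcal P$ with the forms of degree $d$ in $n+1$ variables. The group $GL_{n+1}(\mathbb R)$ then acts irreducibly on functionals, by $(G\lambda)(m)=\lambda(m\circ G)$. The next lemma is an instance of the stationarity argument of Blomenhofer and Casarotti [4, Lemma 3.2 and Theorem 3.4], which extends work of Ådlandsvik and of Nenashev. We include their argument, over the reals.

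**Lemma 4.2.** *Let $L$ be a space of functionals of dimension $\ell\ge1$, and let $r\ge1$ satisfy $r\ell+\ell^2\le q_1$. Then the sum $G_1L+\dots+G_rL$ is direct for almost all $G_1,\dots,G_r$.*

**Proof:** Put $J(G_1,\dots,G_i)=L\cap(G_1L+\dots+G_iL)$. The rank of a polynomial matrix is constant almost everywhere, so this space has the same dimension $a_i$ for almost all arguments. Clearly $0=a_0\le a_1\le\dots\le\ell$. It suffices to prove that $a_{r-1}=0$.

If not, then $a_i=a_{i+1}>0$ for some $i\le r+\ell-2$. For almost all $G_1,\dots,G_{2i}$ and each $1\le j\le i$, equality of dimensions gives

$$J(G_j,\dots,G_{j+i-1})=J(G_j,\dots,G_{j+i})=J(G_{j+1},\dots,G_{j+i}).$$

Hence $J(G_1,\dots,G_i)=J(G_{i+1},\dots,G_{2i})$. By Fubini's theorem, some fixed nonzero functional lies in $G_1L+\dots+G_iL$ for almost all $G_1,\dots,G_i$. The functionals with this property form an invariant subspace, which must be the whole space. Thus $q_1\le i\ell<r\ell+\ell^2$, a contradiction. ■

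**Lemma 4.3.** *If $L$ is the span of a cluster and $G$ is close to the identity, then $GL$ is the span of a cluster with the same $b$ and $\dim U$.*

**Proof:** Near $X$, write $G(1,x)=\chi(x)(1,\theta(x))$, where $\chi>0$ and $\theta$ is a diffeomorphism onto its image. Then $G\delta_x=\chi(x)^d\delta_{\theta(x)}$. So the points $\theta(x^i)$ have a single dependency, with entries $\chi(x^i)^d\mu^i$. Give them the displacements $\theta'(x^i)u^i$, $u\in U$. Differentiate $G\sum_i\mu^i\delta_{x^i+\epsilon u^i}$ at $\epsilon=0$. The result is $G\Gamma(u)$, and it differs from the new functional (6) by a combination of the $\delta_{\theta(x^i)}$. This proves both the cluster property and the claim about the span. ■

**Proof of Theorem 1.1(ii):** Only the lower bound remains. Put $\nu=\lfloor\min\{p_1^{1/3},n^{1/5}\}\rfloor$. By enlarging $C_d$, we may assume that $\nu$ is large in terms of $d$. Take the cluster of Lemma 4.1, and let $t=\dim U-1$ and $\ell=\dim L=b+t$. Since $q_1\ge n^3/6$, we have, with constants depending only on $d$,

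$$\frac tb\ge\big(1-\mathcal O(1/\nu)\big)(n+1),\qquad \frac b{p_1}=\mathcal O(1/\nu),\qquad \frac{\ell^2}{q_1}=\mathcal O(\nu^4/n)=\mathcal O(1/\nu). \tag{8}$$

Let $r$ be the largest positive integer such that

$$rb\le p_1\qquad\text{and}\qquad p_1+rt\le q_1-\ell^2, \tag{9}$$

or $r=0$ if there is none. We claim that

$$s(\mathcal F(p_1))\ \ge\ p_1-rb+rt\ \ge\ (1-b/t)(p_1+rt). \tag{10}$$

For $r=0$ this holds because finitely many subspaces of dimension less than $p_1$ cannot cover the data space $\mathbb R^{p_1}$.

For $r\ge1$, (9) gives $r\ell+\ell^2\le q_1$. By Lemmas 4.2 and 4.3, there are $r$ clusters whose spans form a direct sum. Evaluations span all functionals, and $r\ell+(p_1-rb)=p_1+rt\le q_1$. We can therefore add $p_1-rb$ points whose evaluations are independent modulo this direct sum. Let $I_0$ index the added points and $I_1,\dots,I_r$ the clusters. Conditions (a) and (b) of Lemma 3.2 follow from Definition 4.1 and the directness of the sum. Since $\dim Z=rt$, that lemma gives (10).

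Finally, $r+1$ violates one of the conditions in (9). Hence either $rt\ge(1-b/p_1)(t/b)p_1$ or $p_1+rt\ge q_1-\ell^2-t$. In both cases (8) and (10) yield

$$s(\mathcal F(p_1))\ge\big(1-\mathcal O(1/\nu)\big)\min\{(n+1)p_1,\ q_1\}. \qquad ■$$

## 5. The regression case

When $p_1>q_1$, the counterpart of a sub-basis is a subset of the sample points. In [7, Section 4], least squares regression is compared with interpolation on the best subset. One might hope to blend subsets, as in Theorem 2.1, so that the number of points in use stays bounded independently of $p_1$. In fact, a stable continuous linear rule cannot always spare even one point.

A linear rule that reproduces $\mathcal P$ is a left inverse $\mathcal L(Y)$ of $M(Y)$. Its columns are its Lagrange polynomials.

**Theorem 5.1.** *Let $n\ge2$, $d\ge1$ and $p_1\ge q_1$. Let $\mathcal L(Y)$ be a left inverse of $M(Y)$, defined and continuous on all sets for which $M(Y)$ has full column rank, with $\|\mathcal L(Y)\|\le K\|M(Y)^\dagger\|$. Then, for some $Y$, all $p_1$ columns of $\mathcal L(Y)$ are nonzero.*

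**Proof:** Let $Q=x_n-x_1^d$. The elements of $\mathcal P$ that vanish on $\{Q=0\}$ are the scalar multiples of $Q$. For a generic list $X$ of points on this graph, $M(X)$ therefore has rank $q_1-1$, and any $q_1-1$ of its rows are independent. Every row is then a combination of the others. So the null space $U$ of $M(X)^\top$ contains a unit vector $v$ with no zero entry.

For a unit vector $u\in U$, let $Y$ consist of the points $x^i+\epsilon u_ie_n$. The values of $Q$ on $Y$ are $\epsilon u$. Replace the basis element $x_n$ by $Q/\epsilon$. Its column becomes $u$, while the other columns tend to a basis of $U^\perp$ as $\epsilon\to0$. Hence, for small $\epsilon$, the matrix $M(Y)$ has full column rank and $\|M(Y)^\dagger\|=\mathcal O(1/\epsilon)$, uniformly in $u$.

Let $\lambda(u)^\top$ be $\epsilon$ times the row of $\mathcal L(Y)$ that belongs to $x_n$ in the natural basis. Then

$$\lambda(u)=\mathcal O(1),\qquad \lambda(u)^\top u=1,\qquad M(X)^\top\lambda(u)=\mathcal O(\epsilon).$$

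So $\lambda(u)$ is within $\mathcal O(\epsilon)$ of its orthogonal projection on $U$, and this projection has norm at least $1$. By Lemma 3.1, it is a positive multiple of $v$ for some $u$. If $\epsilon$ is small enough, this $\lambda(u)$ has no zero entry. ■
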